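# Exact Conditions and Nearly Optimal Degrees for Consensus with Locally Bounded Malicious Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus in synchronous, time-invariant networks where each normal node has at most $f$ malicious neighbors, and each node sends the same message to all who hear it. Zhang and Sundaram showed that the W-MSR algorithm succeeds on $(2f+1)$-robust graphs, and asked for a necessary and sufficient condition. We give such a condition for all directed graphs. It is also necessary for every algorithm that has no topology knowledge beyond each node's neighbors and that preserves unanimous initial values on all graphs. We then bound the smallest maximum degree that allows arbitrarily large undirected networks to meet the condition. For sufficiently large $f$, it lies between $2f+f^{2/3}/(2\ln^7 f)$ and $2f+3f^{2/3}$. By comparison, $(2f+1)$-robustness requires maximum degree $4f$, and the weaker known condition of strict robustness requires $(3-o(1))f$.

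## I. Introduction

Sensor networks, robot teams and other large systems often need to agree on a value even though some of their members have been compromised. A node in such a system rarely knows the whole network. Its natural defense is to discard the most extreme values that it hears and to average the rest. This raises two questions for the designer: on which networks does the defense work, and how many links does each node need?

Zhang and Sundaram [1] studied this rule, called W-MSR, when each normal node has at most $f$ malicious neighbors. They proved that $(2f+1)$-robustness of the network is sufficient for consensus and that $(f+1)$-robustness is necessary. They left the exact condition as an open problem. Later work settled related fault models, but gave separate necessary and sufficient conditions for this one [2]–[4].

We first solve this problem for synchronous, time-invariant directed networks, using a property that we call *$f$-local robustness* (Theorem 1). When the property fails, memory, relaying and randomization do not help, provided that nodes know no topology beyond their neighbors and the algorithm preserves unanimous values on every graph (Theorem 2).

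We then measure what the exact condition gains in undirected networks. For sufficiently large $f$, the requirements on arbitrarily large networks are as follows (Proposition 1 and Theorem 4).

| Condition | Maximum degree required |
|---|---|
| $(2f+1)$-robust [1] | at least $4f$ |
| $(f+1)$-strictly robust [4] | at least $(3-o(1))f$ |
| $f$-locally robust | $2f+f^{2/3+o(1)}$, necessary and attainable |

The upper bound in the last row comes from an eigenvalue test that random regular graphs pass. The lower bound holds for every sufficiently large undirected graph, with no assumption on its expansion or girth. Its proof is the main technical part of the paper.

## II. System Model

The network is a fixed directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n\ge2$ nodes, without loops or parallel edges. Node $i$ hears its neighbors $\mathcal V_i=\{j:(j,i)\in\mathcal E\}$. The graph is undirected if $\mathcal E$ is symmetric. Time is synchronous, and node $i$ holds a real value $x_i[t]$ at time-step $t$.

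The nodes are divided into a nonempty set $\mathcal N$ of *normal* nodes, which follow the algorithm, and a set $\mathcal M$ of *malicious* nodes. Malicious nodes may collude, may know the entire execution so far, and may send anything. However, each sends the same message to all of its recipients in a given time-step. An adversary without this restriction is called *Byzantine*.

Throughout, $f$ is a positive integer. We use the locally bounded fault model of [5], [6].

**Definition 1 ($f$-local set).** A set $F\subseteq\mathcal V$ is *$f$-local* if $|\mathcal V_i\cap F|\le f$ for all $i\notin F$. In the *$f$-local malicious model*, $\mathcal M$ may be any $f$-local proper subset of $\mathcal V$.

## III. Asymptotic Consensus by Local Filtering

### A. Previous Results

Discarding extreme values goes back to Dolev et al. [7]. The analysis on general graphs in [1] uses the following notion. A graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more neighbors outside that set.

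For $S\subseteq\mathcal V$, write
$$X(S)=\{i\in S:|\mathcal V_i\setminus S|\ge f+1\}.$$
LeBlanc, Zhang, Koutsoukos and Sundaram [2] treated the case of at most $f$ malicious nodes in total. There the exact condition is *$(f+1,f+1)$-robustness*: any disjoint nonempty $S_1,S_2$ satisfy $X(S_1)=S_1$, or $X(S_2)=S_2$, or $|X(S_1)\cup X(S_2)|\ge f+1$.

Exact conditions for Byzantine nodes appear in [2]–[4]. In the $f$-local Byzantine model, the graph must remain $(f+1)$-robust after any $f$-local set is deleted. Yuan and Ishii [4] call this *$(f+1)$-strict robustness*. It is the weakest earlier sufficient condition for the $f$-local malicious model that we know of [4, Corollary 12]; see also [1, Lemma 5].

Expanders have long been used to tolerate faults in sparse networks [8]. Eigenvalue tests for W-MSR have been obtained by certifying $r$-robustness [9], so they inherit the degree requirement of that property.

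### B. Description of the Algorithm

In the W-MSR algorithm with parameter $2f$ [1], each normal node $i$ does the following at each time-step.

1. Among the received values above $x_i[t]$, it discards the $f$ largest, or all of them if there are fewer than $f$.
2. It treats the values below $x_i[t]$ symmetrically.
3. It takes $x_i[t+1]$ to be a convex combination of $x_i[t]$ and the retained values. Every weight is at least a fixed constant $\alpha\in(0,1)$.

Let $M[t]$ and $m[t]$ be the largest and smallest normal values, and let $\Phi[t]=M[t]-m[t]$.

**Definition 2 ($f$-local safe).** The algorithm is *$f$-local safe* on $\mathcal G$ if the normal values converge to a common limit in $[m[0],M[0]]$, for all initial values, all $f$-local malicious sets and all malicious behaviors.

**Lemma 1 ([1]).** *In the $f$-local malicious model, every value used by a normal node at time $t$ lies in $[m[t],M[t]]$. Hence $M[t]$ is nonincreasing and $m[t]$ is nondecreasing.*

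*Proof.* Values above $M[t]$ come from malicious nodes. A normal node receives at most $f$ of them, so it discards them all. Values below $m[t]$ are handled in the same way. ∎

## IV. Locally Robust Graphs

To keep two sets $S_1$ and $S_2$ at opposite extremes, the adversary must control every node of $X(S_1)\cup X(S_2)$. This may give another node $f+1$ malicious neighbors, in which case the adversary must control that node too. We capture this with the closure operation of bootstrap percolation.

For $X\subseteq\mathcal V$, obtain $\operatorname{cl}(X)$ by repeatedly adding any node with at least $f+1$ neighbors in the current set. The result is $f$-local. By induction on the additions, it lies inside every $f$-local set that contains $X$.

**Definition 3 ($f$-locally robust graph).** A graph is *$f$-locally robust* if, for all disjoint nonempty $S_1,S_2\subseteq\mathcal V$, the set $\operatorname{cl}(X(S_1)\cup X(S_2))$ contains $S_1$ or contains $S_2$.

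**Definition 4 (obstruction).** An *obstruction* is a triple $(S_1,S_2,F)$ in which $S_1$ and $S_2$ are disjoint, $F$ is $f$-local, and for $k=1,2$,
$$S_k\setminus F\ne\emptyset,\qquad |\mathcal V_i\setminus S_k|\le f\quad\text{for all } i\in S_k\setminus F.$$

**Lemma 2.** *A graph is $f$-locally robust if and only if it has no obstruction.*

*Proof.* Disjoint sets $S_1,S_2$ extend to an obstruction exactly when some $f$-local set contains $X(S_1)\cup X(S_2)$ but contains neither $S_1$ nor $S_2$. If any $f$-local set does this, then the closure does. ∎

### A. Consensus with the W-MSR Algorithm

The next proof adapts the level-set argument of [1]. As in the treatment of $f$ total faults in [2], the level sets include malicious nodes.

**Theorem 1.** *Under the $f$-local malicious model, W-MSR with parameter $2f$ is $f$-local safe on a directed graph $\mathcal G$ if and only if $\mathcal G$ is $f$-locally robust. In that case, with $N=|\mathcal N|$,*
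$$\Phi[t+N]\le(1-\alpha^N/2)\,\Phi[t]\quad\text{for all }t.$$

*Proof.* Suppose that $(S_1,S_2,F)$ is an obstruction. Give the value $0$ to $S_1$, the value $1$ to $S_2$, and the value $1/2$ to all other nodes. Let the nodes of $F$ be malicious and keep their values constant. Each normal node of $S_k$ hears at most $f$ values different from its own, and discards them. By induction, the two sets never move.

Now suppose that there is no obstruction. Fix $t$ with $\Phi[t]>0$, put $\delta_j=\alpha^j\Phi[t]/2$, and define
$$S_1^j=\{i\in\mathcal V:x_i[t+j]<m[t]+\delta_j\},\qquad S_2^j=\{i\in\mathcal V:x_i[t+j]>M[t]-\delta_j\}.$$
For a malicious node, $x_i$ denotes the single value that it sends. The two sets are therefore disjoint.

Suppose that a normal node uses a value at most $M[t]-\delta_j$ at time $t+j$. By Lemma 1, its next value is at most $M[t]-\alpha\delta_j$, so it lies outside $S_2^{j+1}$. This applies to each normal node outside $S_2^j$, since it uses its own value. It also applies to each normal node of $X(S_2^j)$, since it hears $f+1$ such values and discards at most $f$ of them. The same statements hold for $S_1^j$.

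While both sets contain normal nodes, $X(S_1^j)\cup X(S_2^j)$ contains a normal node, because $(S_1^j,S_2^j,\mathcal M)$ is not an obstruction. The total number of normal nodes in the two sets then strictly decreases. Hence one of $S_1^N,S_2^N$ has no normal node, which gives $\Phi[t+N]\le\Phi[t]-\delta_N$. Lemma 1 completes the proof. ∎

**Remark 1.** Theorem 1 contains the earlier bounds. An obstruction shows, through the sets $S_k\setminus F$, that the graph is neither $(2f+1)$-robust nor $(f+1)$-strictly robust. In the other direction, a set of at most $f$ nodes is its own closure, so $f$-local robustness implies $(f+1,f+1)$-robustness.

### B. Consensus with Other Local Algorithms

Call an algorithm *local* if each node initially knows only $n$, $f$, its identity, its initial value and the identities of its neighbors. Nodes may use unlimited memory and private randomness, and may broadcast arbitrary messages.

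Call the algorithm *valid* on a class of graphs if it preserves unanimity there. That is, whenever all normal nodes start with the same value, their values converge to it almost surely, on every graph of the class and against every $f$-local malicious adversary. W-MSR is valid on all graphs by Lemma 1.

The following is a consensus counterpart of the optimality of certified propagation for broadcast [10]. It uses the same kind of indistinguishability argument.

**Theorem 2.** *Consider either the class of all directed graphs or the class of all undirected graphs. A local algorithm that is valid on the class cannot guarantee consensus, under the $f$-local malicious model, on any member that is not $f$-locally robust.*

*Proof.* Take an obstruction $(S_1,S_2,F)$ and let $F$ be malicious. Give $S_2$ the initial value $1$ and all other nodes the value $0$. Each node of $S_k\cap F$ runs the algorithm as though its only neighbors were those in $S_k\setminus F$. The other malicious nodes send a fixed message.

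Let $\mathcal G_k$ keep only the edges with an endpoint in $S_k\setminus F$. This graph belongs to the class, and $\mathcal V\setminus S_k$ is $f$-local in it. The nodes of $S_k$ behave exactly as in an execution on $\mathcal G_k$ where they are the normal nodes and $\mathcal V\setminus S_k$ simulates the rest of the original execution. By validity, the values in $S_1\setminus F$ converge to $0$ and those in $S_2\setminus F$ converge to $1$, almost surely. ∎

## V. Constructing Sparse Locally Robust Graphs

All graphs from here on are undirected. We will use a standard rounding fact.

**Lemma 3.** *Let $d$ be sufficiently large, and let a graph have maximum degree at most $d$. Suppose that the nodes independently receive random labels, which determine their membership in three sets. With positive probability, every node's number of neighbors in each set is within $\sqrt{2d\ln d}$ of its expectation.*

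*Proof.* By Hoeffding's inequality, a given node fails with probability at most $6d^{-4}$. This event shares labels with fewer than $d^2$ other such events. Since $6e\,d^{-2}\le1$, the Lovász local lemma [11] applies. ∎

### A. The Cost of the Earlier Conditions

**Proposition 1.** *An undirected $(2f+1)$-robust graph has maximum degree at least $4f$. An undirected $(f+1)$-strictly robust graph has maximum degree at least $3f-O(\sqrt{f\ln f})$ as $f\to\infty$.*

*Proof.* Stiebitz [12] proved the following for nonnegative integer functions $a,b$. If $\deg(v)\ge a(v)+b(v)+1$ for all $v$, then the nodes split into two nonempty parts such that each $v$ in the first part has at least $a(v)$ neighbors there, and each $v$ in the second has at least $b(v)$ neighbors there.

For $r\ge1$, an $(r+1)$-robust graph with at least two nodes has minimum degree at least $r+1$, as one sees by testing a node against its complement. Its maximum degree is at least $2r$, since otherwise Stiebitz's theorem applies with $a=b=\deg-r$ and contradicts robustness. Taking $r=2f$ gives the first claim.

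For the second claim, assume that the maximum degree $\Delta$ is at most $3f$, and put $\eta=\sqrt{6f\ln(3f)}$. Place each node in $F$ independently with probability $(f-\eta)/(3f)$. All degrees exceed $f$, so by Lemma 3 there is an outcome in which each node has at most $f$ neighbors in $F$, and between $1$ and $2\Delta/3+2\eta$ neighbors outside $F$. The graph left after deleting $F$ has at least two nodes and is $(f+1)$-robust. Thus $2\Delta/3+2\eta\ge2f$. ∎

### B. An Eigenvalue Test

For a $d$-regular graph with adjacency matrix $A$, let $\lambda$ be the norm of $A$ on the vectors whose entries sum to zero.

**Theorem 3.** *An undirected $d$-regular graph is $f$-locally robust if*
$$d-2f>\lambda+(d\lambda^2)^{1/3}.$$

*Proof.* Put $g=d-2f>0$, and suppose that $(S_1,S_2,F)$ is an obstruction. We may assume that $|S_1|\le n/2$. Each node of the nonempty set $T=S_1\setminus F$ has at least $(d+g)/2$ neighbors in $S_1$. Therefore
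$$|T|\,\frac{g^2}{4}\le\Big\|A\mathbf 1_{S_1}-\frac{d|S_1|}{n}\mathbf 1\Big\|_2^2\le\frac{\lambda^2n}{4}.$$
Each node of $T$ also has at most $f$ neighbors in $F$, and hence at least $g$ neighbors in $T$. Thus
$$g|T|\le\mathbf 1_T^{\top}A\mathbf 1_T\le d|T|^2/n+\lambda|T|.$$
Together these give $(g-\lambda)g^2\le d\lambda^2$, which contradicts the hypothesis. ∎

### C. The Smallest Possible Degree

We now show that no large graph does much better than the best graphs certified by Theorem 3.

**Theorem 4.** *The following hold for all sufficiently large $f$.*

*(a) There are arbitrarily large undirected regular graphs of degree at most $2f+3f^{2/3}$ that are $f$-locally robust.*

*(b) Every undirected $f$-locally robust graph with at least $\exp(\ln^3f)$ nodes has maximum degree at least*
$$2f+\frac{f^{2/3}}{2\ln^7f}.$$

Part (b) uses a relaxation in which the constraints of an obstruction hold in expectation, with room to spare.

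**Definition 5 (fractional obstruction).** In a $d$-regular graph, let the nodes receive independent random labels. A label places its node in $S_1$, in $S_2$ or in neither, and also specifies whether the node is in $F$. This is a *fractional obstruction with margin $\gamma$* if, for all $v$ and for $k=1,2$:

- (F1) $\Pr(v\notin F)>0$ implies $\mathbb E|\mathcal V_v\cap F|\le(1-\gamma)d/2$.
- (F2) $\Pr(v\in S_k\setminus F)>0$ implies $\mathbb E|\mathcal V_v\setminus S_k|\le(1-\gamma)d/2$.
- (F3) Some node lies in $S_k\setminus F$ with positive probability.

**Lemma 4.** *For sufficiently large $d$, every $d$-regular graph with at least $\exp(\frac12\ln^3d)$ nodes has a fractional obstruction with margin $\gamma=d^{-1/3}/(3\ln^7d)$.*

We prove this lemma in the Appendix.

*Proof of Theorem 4.* (a) Friedman [13] showed that, for fixed $d\ge3$ and $\varepsilon>0$, a uniformly random $d$-regular graph has $\lambda\le2\sqrt{d-1}+\varepsilon$ with probability tending to one as $n\to\infty$. Take $d=\lfloor2f+3f^{2/3}\rfloor$ and a graph with $\lambda\le2\sqrt d$. The right side in Theorem 3 is then at most $(16^{1/3}+o(1))f^{2/3}$, and $16^{1/3}<3$.

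(b) Suppose that $\mathcal G$ has maximum degree below the stated bound. Let $d$ be the smallest even integer that is at least this bound, so all degrees in $\mathcal G$ are at most $d-1$.

We first extend $\mathcal G$ to a $d$-regular graph. Among its supergraphs on $\mathcal V$ with maximum degree at most $d$, let $\mathcal G'$ have the most edges. Its nodes of degree below $d$ are pairwise adjacent. If there are any, choose two of them, $v$ and $w$. If there is only one, take $v=w$; by parity it lacks at least two edges. Since $n$ is large, some node $s$ is at distance more than two from both $v$ and $w$. It has degree $d$, so it has an edge $ss'$ that is not in $\mathcal G$. Replacing $ss'$ by $vs$ and $ws'$ increases the number of edges, a contradiction. Hence $\mathcal G'$ is $d$-regular.

Apply Lemma 4 to $\mathcal G'$. We have $\gamma d=(2^{2/3}/3+o(1))f^{2/3}/\ln^7f$ and $2^{2/3}/3>1/2$, so
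$$(1-\gamma)d/2+\sqrt{2d\ln d}\le f.$$
By Lemma 3, there is an outcome of positive probability in which all the counts constrained by (F1) and (F2) are at most $f$. The node given by (F3) then has at least $d-2f>0$ neighbors in $S_k\setminus F$, so this set is nonempty. We have an obstruction in $\mathcal G'$. It remains an obstruction when edges are deleted, so $\mathcal G$ is not $f$-locally robust. ∎

## VI. Conclusion and Discussion

We have shown that $f$-local robustness is the exact condition for W-MSR under the $f$-local malicious model, in synchronous time-invariant networks. No local algorithm that is valid on all graphs succeeds on more networks. For large $f$, the least maximum degree of arbitrarily large undirected graphs with this property is $2f+f^{2/3+o(1)}$. This is asymptotically at most half of what $(2f+1)$-robustness requires.

Several questions remain. The two bounds on the second-order term differ by a factor of order $\ln^7f$, and the lower bound says nothing for small $f$. Theorem 3 is an efficient sufficient test for regular graphs, but we do not give an efficient exact test. Finally, Theorem 2 does not cover algorithms that know the topology or are required to be valid only on a restricted family of graphs.

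## Appendix: Proof of Lemma 4

Let $\mathcal G$ be as in the lemma, and set
$$\ell=\ln d,\qquad\Lambda=d^{2/3}\ell^{-3},\qquad\theta=d^{-1/3}\ell^{-7},\qquad\gamma=\theta/3.$$
Asymptotic notation refers to $d\to\infty$, uniformly over such graphs. Balls of radius $O(\ell)$ have $\exp(O(\ell^2))=n^{o(1)}$ nodes.

**Assume throughout that $\mathcal G$ has no fractional obstruction with margin $\gamma$.** Part A deduces that $\mathcal G$ is a weak expander. Parts B and C then construct a fractional obstruction in two complementary spectral cases.

Some of the techniques have precedents. Minimal dense sets are used for partitions under degree constraints in [12], [14]. Gaussian fields are used to construct vertex sets in regular graphs in [15], and graph discrepancy is related to the spectrum in [16].

Let $A$ be the adjacency matrix and $P=A/d$. Products of functions on $\mathcal V$ are pointwise. We write $\langle g,h\rangle=n^{-1}\sum_vg_vh_v$ and $\mu(S)=|S|/n$. If a nonempty set $S$ spans $e(S)$ edges, its *density* is $e(S)/(d|S|)$. We use two elementary facts.

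- (D1) A set of density at least $\tau>0$ contains a nonempty $T$ with $P\mathbf 1_T\ge\tau$ on $T$. To find it, repeatedly delete nodes with fewer than $\tau d$ remaining neighbors.
- (D2) Start from $X$ and repeatedly add nodes with at least $\kappa d$ neighbors in the current set. The result has at most $2|X|$ nodes, unless $X\ne\emptyset$ and some set of $2|X|$ nodes has density at least $\kappa/2$. To see this, count edges after $|X|$ additions.

### A. Expansion

**Lemma 5.** *Let $\sigma:\mathcal V\to(-1,1)$, $y=P\sigma$ and $\nu=\sigma\operatorname{sgn}(y)$, where $\operatorname{sgn}(0)=-1$. For $\kappa\ge2\gamma$, put*
$$X=\{|y|<\gamma\}\cup\{P\nu<\kappa\}.$$
*If $\{y>0\}$ and $\{y<0\}$ each have more than $2|X|$ nodes, then $X\neq\emptyset$ and some set of $2|X|$ nodes has density at least $\kappa/8$.*

*Proof.* Otherwise (D2) gives $X^*\supseteq X$ with $|X^*|\le2|X|$ and $P\mathbf 1_{X^*}<\kappa/4$ outside $X^*$. Put $v$ in $S_1$ with probability $(1+\sigma_v)/2$, and in $S_2$ otherwise. Leave $v$ out of $F$ exactly when $v\notin X^*$ and either $v\in S_1$ with $y_v>0$, or $v\in S_2$ with $y_v<0$.

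Outside $X^*$ we have $\Pr(v\in F)=(1-\nu_v)/2$. The expected fraction of neighbors in $F$ of a node outside $X^*$ is thus at most $(1-\kappa)/2+\kappa/4\le(1-\gamma)/2$. This is (F1). Condition (F2) holds because $|y|\ge\gamma$ outside $X^*$. Condition (F3) holds because $y$ takes both signs there. This contradicts our assumption. ∎

**Lemma 6.** *Let $d^{-1/20}\le\tau\le1/2$, and let $z:\mathcal V\to[-\frac12,\frac12]$ satisfy $\operatorname{sgn}(z_v)(Pz)_v\ge\tau$ whenever $z_v\ne0$. Suppose that $T=\{z>0\}$ is nonempty, and that $\mu(T)\le\tau/220$ or $\mu(\{z<0\})\ge d^{-1/10}$. Then some nonempty set of at most $d^{-1/5}|T|$ nodes has density at least $\tau/128$.*

*Proof.* Put $\beta=\tau/2$. For $s\in[\beta/8,\beta/4]$ and $D\subseteq\mathcal V$, consider
$$\sigma=z+\beta\mathbf 1_D-\beta+s.$$
Start with $D=\emptyset$ and repeatedly add any node at which $P\sigma>0$. Call the final objects $D_s$, $\sigma_s$ and $y_s=P\sigma_s$. The process is monotone, so $D_s=\{y_s>0\}$ and $D_s$ grows with $s$. In particular, $y_s(v)-s$ is nondecreasing in $s$. Each node therefore has $|y_s(v)|<\gamma$ only for $s$ in an interval of length at most $2\gamma$.

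Since $|\sigma_s-z|\le\tau/2$, the function $y_s$ is positive on $T$ and negative on $\{z<0\}$. Hence $\sigma_s\ge\beta/8$ on $D_s$, and $\sigma_s\le-3\beta/4$ elsewhere. It follows that $\sigma_s\operatorname{sgn}(y_s)\ge\tau/16$ everywhere. Also $|\sigma_s|\le3/4$.

We next count the nodes that have $y_s>-\gamma$ for some $s$. The set $Y=\{P\mathbf 1_T\ge\beta/5\}$ has at most $5|T|/\beta$ nodes. Outside $Y$ we have $Pz<\beta/10$, so there $P\sigma>-\gamma$ forces $P\mathbf 1_D>0.6$. Counting edges as $D^*=D_{\beta/4}$ is built gives
$$0.6d(|D^*|-|Y|)\le e(D^*)\le d|D^*|/2.$$
Thus $|D^*|\le6|Y|$, and at most $10|Y|$ nodes have $P\mathbf 1_{D^*}>0.6$. The required count is at most $11|Y|\le110|T|/\tau$.

Averaging over $s$, we find a value for which $X=\{|y_s|<\gamma\}$ satisfies
$$|X|\le3520\gamma|T|/\tau^2\le\tfrac12d^{-1/5}|T|.$$
The set $\{y_s>0\}$ contains $T$. The set $\{y_s<0\}$ has at least $n/2$ nodes under the first size hypothesis, and at least $d^{-1/10}n$ under the second. Apply Lemma 5 with $\kappa=\tau/16$. ∎

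**Lemma 7.** *(i) If $d^{-1/25}\le\tau\le1/10$, every nonempty set of at most $\tau n/500$ nodes has density less than $\tau$.*

*(ii) Every $h:\mathcal V\to[-1,1]$ with mean zero satisfies $\langle h,Ph\rangle\le d^{-1/100}$.*

*Proof.* (i) Let $S$ be a smallest nonempty set of density at least $\tau$, and suppose that $|S|\le\tau n/500$. Take $T$ from (D1), and apply Lemma 6 to $z=\frac12\mathbf 1_T$ with parameter $\tau/2$. This gives a set of at most $d^{-1/5}|S|$ nodes with density at least $\tau/256$. For large $d$, the hypotheses continue to hold through six such steps. A final use of (D1) gives a nonempty $T$ with $|T|\le d^{-6/5}|S|$ and $P\mathbf 1_T\ge2\gamma$ on $T$.

The set consisting of $T$ and its neighbors has fewer than $|S|/2$ nodes. Apply (D2) to it with $\kappa=(1-\gamma)/2$, and call the result $U$. By the minimality of $S$, we have $|U|<|S|$, so $U\ne\mathcal V$.

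Put $T$ in $S_1\setminus F$ and $\mathcal V\setminus U$ in $S_2\setminus F$. Put each node of $U\setminus T$ in $S_1\cap F$ with probability $(1-\gamma)/2$, and otherwise in none of the three sets. Conditions (F1) and (F3) are immediate. Condition (F2) holds outside $U$ by construction. It holds on $T$ because $(1-2\gamma)(1+\gamma)/2\le(1-\gamma)/2$. This is a contradiction.

(ii) Put $\varepsilon=d^{-1/100}$ and suppose that $\langle h,Ph\rangle>\varepsilon$. Let $a$ and $b$ be the positive and negative parts of $(h-t)/2$. By continuity, we can choose $t\in[-1,1]$ with $\langle a,Pa\rangle=\langle b,Pb\rangle$. Since $\langle h-t,P(h-t)\rangle>\varepsilon$, we get $\langle a,Pa\rangle-\langle a,Pb\rangle\ge\varepsilon/8$.

With $\eta=\varepsilon/32$, define
$$Q(a)=\langle a,Pa\rangle-2\eta\langle a,\mathbf 1\rangle,\qquad\Psi(a,b)=\sqrt{Q(a)Q(b)}-\langle a,Pb\rangle.$$
Maximize $\Psi$ over all $a,b\in[0,1]^{\mathcal V}$ with $Q(a),Q(b)\ge0$. The pair above shows that the maximum is at least $\varepsilon/16$. At a maximizer, both $Q(a)$ and $Q(b)$ therefore lie in $[\varepsilon^2/256,1]$. By symmetry, assume that $r=\sqrt{Q(b)/Q(a)}\le1$. Then $r\ge\varepsilon/16$.

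Decreasing a positive coordinate cannot increase $\Psi$. Differentiating gives
$$P(ra-b)\ge r\eta\ \text{ on }\{a>0\},\qquad P(ra-b)\le-\eta\ \text{ on }\{b>0\}.$$
So the two supports are disjoint, and $\mu(\{b>0\})\ge Q(b)\ge d^{-1/10}$. Lemma 6 applies to $z=(ra-b)/2$ with $\tau=\varepsilon^2/1024$. It gives a set of at most $d^{-1/5}n$ nodes with density at least $d^{-1/25}$, contradicting (i). ∎

Now let $\Pi$ be the orthogonal projection onto the eigenspaces of $A$ with eigenvalues in $[-\Lambda,\Lambda]$. Put
$$B=A(I-\Pi),\qquad p_v=(B^2)_{vv}/d\in[0,1].$$
We distinguish two cases according to the average of $p_v$.

### B. The Average of $p_v$ Is at Least $1/8$

We construct a random $\sigma$ that tends to agree in sign with $P\sigma$, and apply Lemma 5.

*Step 1: a set that spans many edges.* Let $H_0=\{v:p_v\ge2^{-10}\}$. We have $\sum_{v,w}A_{vw}B_{vw}=\operatorname{tr}B^2\ge dn/8$. By Cauchy–Schwarz, $\sum_wA_{vw}|B_{vw}|\le d\sqrt{p_v}$, so pairs with an endpoint outside $H_0$ contribute at most $dn/16$. Since $\sum_{v,w}B_{vw}^2\le dn$, another use of Cauchy–Schwarz gives
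$$\langle\mathbf 1_{H_0},P\mathbf 1_{H_0}\rangle\ge1/256.$$

*Step 2: local vectors.* Define entrywise nonnegative Euclidean unit vectors $k_v^j\in\mathbb R^{\mathcal V}$ and numbers $\lambda_v^j\in[\sqrt d,d]$ as follows. Let $k_v^0$ be row $v$ of $A/\sqrt d$, and let
$$\sum_{w\in\mathcal V_v}k_w^j=\lambda_v^j\,k_v^{j+1}.$$
The vector $k_v^j$ is supported within distance $j+1$ of $v$. Moreover, $(\lambda_v^0)^2=(A^4)_{vv}/d\ge\Lambda^2p_v$.

Call $J\ge1$ a *jump* for $v$ if $\sum_{j\le J}\lambda_v^j>2\sum_{j<J}\lambda_v^j$. These sums lie between $\sqrt d$ and $(J+1)d$. Each node therefore has at most $\ell$ jumps with $J\le1024\lceil\ell\rceil$. Fix such a $J$ that is a jump for at most $n/1024$ nodes, and remove those nodes from $H_0$ to obtain $H$. Then
$$\mu(H)\ge\langle\mathbf 1_H,P\mathbf 1_H\rangle\ge1/512.\tag{1}$$

Set $k_v=\sum_{j=0}^Jk_v^j$ and $h_v=\sum_{w\in\mathcal V_v}k_w=\sum_{j=0}^J\lambda_v^jk_v^{j+1}$. Nonnegativity gives
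$$k_v\cdot h_v\ge\sum_{j<J}\lambda_v^j,\qquad\lambda_v^0\le\|h_v\|_2\le\sum_{j\le J}\lambda_v^j.$$
Hence, for $v\in H$,
$$k_v\cdot h_v\ge\tfrac12\|h_v\|_2,\qquad\|h_v\|_2\ge\Lambda/32.\tag{2}$$

*Step 3: the random function.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^{\mathcal V}$. Put $R=\ell^{7/4}$ and $Z_v=k_v\cdot\xi/R$. Since $\|k_v\|_2=O(\ell)$, we have $\Pr(|Z_v|>1/2)=d^{-\omega(1)}$.

The variable $(PZ)_v$ has standard deviation $s_v=\|h_v\|_2/(Rd)$. On $H$, this is at least $t_0=\Lambda/(32Rd)$. By averaging, fix $t\in[0,t_0]$ with
$$\mathbb E\,\mu(\{|PZ-t|<\gamma\})\le2\gamma/t_0=O(\ell^{-9/4}).\tag{3}$$

Let $\sigma_v$ be $Z_v$ clipped to $[-\frac12,\frac12]$, minus $t$. Define $y$ and $\nu$ as in Lemma 5. With $\psi$ denoting the standard normal density, Gaussian regression gives
$$\mathbb E\big[Z_v\operatorname{sgn}((PZ)_v-t)\big]=\frac{2\,k_v\cdot h_v}{R\|h_v\|_2}\,\psi(t/s_v).$$
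This is nonnegative for all $v$. By (2), it is at least $1/(5R)$ on $H$. The shift by $t$ and the clipping change the expectation by at most $t_0+d^{-\omega(1)}$, so
$$\mathbb E\nu\ge\mathbf 1_H/(5R)-2t_0.\tag{4}$$

*Step 4: $P\nu$ is large at most nodes.* Let $W=\{P\mathbf 1_H<1/2048\}$. The function $h=\mu(W)\mathbf 1_H-\mu(H)\mathbf 1_W$ has mean zero and values in $[-1,1]$. By (1), $\langle h,Ph\rangle\ge\mu(W)^2/1024$. Lemma 7(ii) gives $\mu(W)\le32d^{-1/200}$. By (4), we have $P\,\mathbb E\nu\ge2\kappa$ outside $W$, where $\kappa=1/(30000R)$.

To control the fluctuation, consider a ball of radius $J+3$. By Lemma 7(i), all of its nonempty subsets have density below $d^{-1/25}$. Deleting nodes of smallest degree one at a time orients its edges with all out-degrees at most $2d^{24/25}$. The oriented adjacency matrix has row sums at most $2d^{24/25}$ and column sums at most $d$, and its squared norm is at most their product. Hence $P$, restricted to the ball, has squared norm at most $8d^{-1/25}$. This orientation argument appears in [17].

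Reveal the coordinates of $\xi$ one at a time, and write $\nu-\mathbb E\nu=\sum_wg_w$ as a sum of martingale differences. The function $g_w$ is supported within distance $J+2$ of $w$. Orthogonality of the differences gives
$$\mathbb E\|P(\nu-\mathbb E\nu)\|_2^2=\sum_w\mathbb E\|Pg_w\|_2^2\le8d^{-1/25}\sum_w\mathbb E\|g_w\|_2^2\le8d^{-1/25}n.$$
Combining this with (3), the set $X$ of Lemma 5 satisfies
$$\mathbb E\mu(X)\le O(\ell^{-9/4})+32d^{-1/200}+8d^{-1/25}\kappa^{-2}=o(\kappa).$$

*Step 5: both signs occur.* For $v\in H$, each of the events $y_v>0$ and $y_v<0$ has probability at least $0.15$. The variable $y_v$ is independent of $y_w$ unless $v$ and $w$ are within distance $2J+4$. By (1) and Chebyshev's inequality, each sign occurs on at least $10^{-4}n$ nodes with probability $1-o(1)$.

Some outcome therefore has this property and also has $\mu(X)=o(\kappa)$. Lemma 5 gives a nonempty set of $o(\kappa n)$ nodes with density at least $\kappa/8$. This contradicts Lemma 7(i).

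### C. The Average of $p_v$ Is Less Than $1/8$

Here we give a sparse random set of nodes a small majority of neighbors in $S_1$, while most nodes see a small majority in $S_2$.

We use two concentration inequalities.

- (C1) [18] Let $Y$ be a function of independent Bernoulli$(q)$ variables, and let variable $s$ change $Y$ by at most $c_s$. Then
$$\Pr(|Y-\mathbb EY|\ge r)\le2\exp\Big(-\frac{r^2}{2q\sum_sc_s^2+\frac23r\max_sc_s}\Big).$$
- (C2) [19] Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\rho$, and let $\|\mathbb EY\|\le a$. Then $\Pr(\|Y\|\ge r)\le k(ea/r)^{r/\rho}$ for $r\ge ea$.

*Step 1: the construction.* Let $U=\{v:p_v\le1/2\}$. Fewer than $n/4$ nodes lie outside $U$, so $e(U)\ge dn/4$. Put
$$C=A\Pi,\qquad K=PC=C^2/d,\qquad m=\Lambda^2/d=d^{1/3}\ell^{-6}.$$
The spectral decomposition of $A$ gives
$$K_{vv}=1-p_v,\qquad\sum_sK_{vs}^2\le m,\qquad\sum_sC_{vs}^2\le d,\qquad|C_{vs}|\le2d/\Lambda.\tag{5}$$
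For the last bound, use $C=A-B$ and $|B_{vs}|\le\Lambda^{-1}\sqrt{(A^2)_{vv}(A^2)_{ss}}$.

Let $c=\frac18\Pr(3\le\xi\le3.5)^2$ for a standard Gaussian $\xi$, and put $q=10\theta/c$. Note that $qm=O(\ell^{-13})$. Let $T$ contain each node of $U$ independently with probability $q$. Independently, take standard Gaussians $\xi_s$. With $L=\ell^{5/4}$, define
$$x_v=\sum_{s\in T}K_{vs}\xi_s,\qquad z_v=\theta\sum_{s\in T}C_{vs}\xi_s,\qquad\varphi_v=\min\Big\{1,\ L\sum_{s\in T}K_{vs}^2\Big\}.$$
Then $Pz=\theta x$, and $\varphi=1$ on $T$. Also $\bar\varphi_v:=\mathbb E\varphi_v\le Lqm=o(\ell^{-11})$.

Define the constants $b_v\in[0.4,0.5]$ by $\bar\varphi_v+(1-\bar\varphi_v)b_v=(1-\theta)/2$. Let $\pi$ be the following function, clipped to $[0,1]$:
$$\varphi+(1-\varphi)(b+z)=\frac{1-\theta}2+z+(1-b)(\varphi-\bar\varphi)-\varphi z.\tag{6}$$

*Step 2: concentration.* For each node $v$, the following four statements hold with probability $1-d^{-\omega(1)}$.

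(a) *$|(P[(1-b)(\varphi-\bar\varphi)])_v|\le\theta/10$, and consequently $(P\varphi)_v\le\ell^{-10}$.*

Apply (C1) to $\sum_{w\in\mathcal V_v}(1-b_w)\varphi_w$ with $r=\theta d/10$ and $c_s=L\sum_{w\in\mathcal V_v}K_{ws}^2$. By (5), $c_s\le Lm$ and $\sum_sc_s\le Ldm$. The exponent has magnitude $\Omega(\theta d/(Lm)^2)=\Omega(\ell^{5/2})$. The consequence follows from $1-b\ge1/2$.

(b) *$|z_w|\le1/4$ for all $w\in\mathcal V_v$.*

The sum $\sum_{s\in T}C_{ws}^2$ has mean at most $qd=O(d^{2/3}\ell^{-7})$, and each term is at most $4d^{2/3}\ell^6$. By (C2) with $k=1$, the sum is at most $d^{2/3}\ell^{12}$ with probability $1-d^{-\omega(1)}$. Given such a set $T$, the variable $z_w$ is a centered Gaussian of variance at most $\ell^{-2}$. Take a union bound over $w$.

(c) *$|(P[\varphi z])_v|\le\theta/10$.*

Let $u_s=(C_{ws})_{w\in\mathcal V_v}\in\mathbb R^d$. Then $\|u_s\|_2^2\le d$, and the mean of $\sum_{s\in T}u_su_s^\top$ has norm at most $q\Lambda^2\le d$. By (C2), this sum has norm at most $d\ell^2$ with probability $1-d^{-\omega(1)}$. Given a set $T$ that satisfies this and (a), the variable $(P[\varphi z])_v$ is a centered Gaussian of variance at most
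$$\theta^2d^{-2}\cdot d\ell^2\sum_{w\in\mathcal V_v}\varphi_w^2\le\theta^2\ell^{-8}.$$

(d) *If $\varphi_v<1$, then $|x_v|\le1/10$.*

Given a set $T$ with $\varphi_v<1$, the variable $x_v$ is a centered Gaussian of variance below $1/L$.

Let $W$ be the set of nodes at which any of (a)–(d) fails, so $\mathbb E|W|\le d^{-\omega(1)}n$. By (6), every $v\notin W$ satisfies
$$\big|(P\pi)_v-\tfrac12-\theta(x_v-\tfrac12)\big|\le\theta/5.\tag{7}$$

*Step 3: a dense set with a small majority.* Let $T_1=\{s\in T:1\le x_s\le4\}$. By (5), all but $o(dn)$ edges $ss'$ inside $U$ have $|K_{ss'}|\le1/100$. Such an edge lies inside $T_1$ whenever three events occur:

- Both $s$ and $s'$ belong to $T$.
- Both $\xi_s$ and $\xi_{s'}$ lie in $[3,3.5]$.
- The nodes of $T\setminus\{s,s'\}$ contribute at most $1/4$ in absolute value to each of $x_s$ and $x_{s'}$.

These events are independent. The third has probability $1-o(1)$, since each contribution has second moment at most $qm$. Hence $\mathbb E\,e(T_1)\ge cq^2dn$.

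Remove from $T_1$ all nodes within distance three of $W$, and call the result $T_2$. This removes at most $2d^4|W|$ edges. Since $\mathbb E|T_2|\le qn$,
$$\mathbb E\,e(T_2)\ge cq^2dn/2=5\theta dqn>4\theta d\,\mathbb E|T_2|.$$
Fix an outcome with $e(T_2)>4\theta d|T_2|$. By (D1), there is a nonempty $T_3\subseteq T_2$ with $P\mathbf 1_{T_3}\ge4\theta$ on $T_3$. By (7),
$$\tfrac12+0.3\theta\le P\pi\le\tfrac12+3.7\theta\quad\text{on }T_3.\tag{8}$$

*Step 4: repairing the exceptional nodes.* Let $W_1$ be the set of nodes adjacent to $W$, and let $W_2$ be the set of nodes adjacent to $W_1$. Put $\pi'=0$ on $W_1\cup\{v\in W_2:\varphi_v<1\}$, and $\pi'=\pi$ elsewhere. On $T_3$ we have $\pi'=1$ and $P\pi'=P\pi$. We claim that
$$\pi'_v<1\quad\Longrightarrow\quad(P\pi')_v\le\tfrac12-\theta/5.\tag{9}$$
There are three cases.

- If $v\in W$, then $(P\pi')_v=0$.
- If $v\notin W$ and $\varphi_v<1$, the claim follows from (d), (7) and $\pi'\le\pi$.
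- If $v\notin W$ and $\varphi_v=1$, then $\pi_v=1$, so $\pi'_v<1$ forces $v\in W_1$. Every neighbor of $v$ with $\varphi<1$ then has $\pi'=0$. By (a), $(P\pi')_v\le(P\varphi)_v\le\ell^{-10}$.

*Step 5: the labels.* Put $T_3$ in $S_1\setminus F$. Independently put each other node $v$ in $S_1\cap F$ with probability $\pi'_v$, and in $S_2\setminus F$ otherwise.

For nodes that can lie in $S_2\setminus F$, conditions (F1) and (F2) follow from (9), because $\theta/5>\gamma/2$. On $T_3$, the lower bound in (8) gives (F2). The upper bound gives (F1), since
$$P(\pi'-\mathbf 1_{T_3})\le\tfrac12-0.3\theta\quad\text{on }T_3.$$
Finally, $T_3$ is nonempty, and by (8) some node has $\pi'<1$. Thus (F3) holds, and we have a fractional obstruction with margin $\gamma$.

Both cases contradict our assumption, which proves Lemma 4. ∎
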